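# The Number of Cuts Needed to Approximate *s*-Club Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $s$-club interdiction problem is formulated with one binary variable per vertex and one continuous variable, which linear inequalities (cuts) force above the size of the largest surviving $s$-club. We ask how accurate such a formulation can be with a given number of cuts and no further variables. The $n$ star cuts are accurate within a factor $n^{1-1/s}$ at every deletion set. For $s=2$ and $s=3$, we prove that on some $n$-vertex graphs, improving this factor by more than a polylogarithmic amount takes $2^{n-o(n)}$ cuts, whatever their coefficients. Since $2^n$ cuts give an exact formulation, nothing of intermediate size helps in the worst case. For every fixed even $s$, we locate a threshold at $\sqrt n$, up to polylogarithmic factors, between subexponential size and size $2^{n-o(n)}$. For every fixed $s\ge2$, stars are worst-case optimal among formulations of polynomial size, up to a logarithmic factor. We also show that, with a fixed uniform deletion penalty, delayed generation of $H$-hereditary cuts needs $2^{n/\operatorname{polylog} n}$ cuts on random graphs of a suitable density. All bounds are unconditional.

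*Key words:* network interdiction, clubs, integer programming, relaxation complexity

## 1. Motivation

Consider a network manager who disables accounts in order to shrink the largest low-diameter community of a social network. Daemi et al. (2022) model this task as $s$-club interdiction. Their algorithm initializes a master problem with cuts derived from stars, and adds further cuts when the master problem underestimates the largest surviving club. Because a subset of a club need not be a club, the standard cuts are weak. They therefore introduce $H$-hereditary cuts, each of which can replace exponentially many standard ones.

This raises the question of how far such compression can go. Suppose the manager has unlimited time to design cuts, may use any coefficients, and accepts a large error. How many cuts must the master problem contain?

For cliques, the answer improves steadily with the error allowed. One cut per maximal clique gives an exact formulation (Furini et al. 2019), so $3^{n/3}$ cuts suffice (Moon and Moser 1965). Any error factor that tends to infinity reduces the number to $2^{o(n)}$ (Remark 2). We show that 2-clubs and 3-clubs behave very differently.

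### 1.1. Background and Notations

Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$. A set $S\subseteq V$ is an *$s$-club* if any two of its vertices are within distance $s$ in $G[S]$. For $U\subseteq V$, let $f(U)$ be the size of a largest $s$-club contained in $U$. Throughout, $s\ge 2$ is fixed, logarithms have base two, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log n$.

A vector $x\in\{0,1\}^V$ marks the deleted vertices, and $x(S)=\sum_{v\in S}x_v$. For a penalty $\alpha>0$, the interdiction problem is

$$z_{s,\alpha}=\min_{T\subseteq V}\{f(V\setminus T)+\alpha|T|\}. \tag{1}$$

An $s$-club $S$ is *$H$-hereditary*, for $H\subseteq S$, if it remains an $s$-club after any subset of $H$ is deleted. Daemi et al. (2022) bound the size $\theta$ of the largest surviving club by the *hereditary cuts*

$$\theta\ge |S|-x(H)-|S|\,x(S\setminus H). \tag{2}$$

The choice $H=\emptyset$ gives the *standard cut* of $S$. Taking $S$ to be the closed neighborhood of $v$ and $H=S\setminus\{v\}$ gives the *star cut* of $v$.

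Three lines of earlier work are closest to ours.

- **Interdiction cuts.** These are well understood for monotone followers (Fischetti et al. 2019), a class that excludes clubs.
- **Hardness.** Asahiro et al. (2010) approximate the maximum $s$-club by balls, within $O(n^{1/2})$ for even $s$ and $O(n^{2/3})$ for odd $s$, and prove NP-hardness of ratio $n^{1/2-\epsilon}$. Many interdiction problems are $\Sigma_2^p$-complete (Grüne et al. 2026). These results concern computation time, whereas our cuts may take arbitrarily long to find.
- **Formulation size.** Lower bounds for integer programs without extra variables go back to Jeroslow (1975) and Chvátal and Hammer (1977), and were developed by Kaibel and Weltge (2015). From this work we take the device of comparing two pairs of points with a common midpoint. Those bounds concern exact descriptions. Ours must withstand a polynomial error while keeping almost the full exponent $n$.

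We know of no earlier lower bound on the size of formulations for club interdiction.

### 1.2. Problem Statement

A *cut* is an inequality $\theta\ge\ell(x)$, where $\ell$ is any affine function. We write $\ell(U)$ for its value when exactly the vertices of $U$ survive. The cut is *valid* if $\ell(U)\le f(U)$ for all $U\subseteq V$. A *formulation* is a finite set $\mathcal L$ of valid cuts. Together with $\theta\ge0$, it gives the estimate

$$g(U)=\max\{0,\ \max_{\ell\in\mathcal L}\ell(U)\},$$

and its *ratio* is $\max_{U\ne\emptyset}f(U)/g(U)$. We study

$$\rho_s(n,R)=\max_{G:\,|V|=n}\ \inf\{\text{ratio of }\mathcal L:\ |\mathcal L|\le R\}.$$

The standard cuts give $\rho_s(n,2^n)=1$. The ratio has the following meaning for the master problem.

**Lemma 1.** *A formulation has ratio at most $\rho$, where $\rho\ge1$, if and only if for every vector of nonnegative vertex penalties the optimal value of its integer master problem is at least $1/\rho$ times the true optimum.*

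Allowing all penalties is necessary when cuts are unrestricted, since for a single objective the one cut $\theta\ge z_{s,\alpha}-\alpha x(V)$ gives the optimal value. Section 5 treats a single uniform penalty for the cuts (2).

### 1.3. Our Contributions

(a) We construct graphs on which every formulation with fewer than $2^{n-o(n)}$ cuts has ratio $\tilde\Omega(n^{\lceil s/2\rceil/s})$. For $s\in\{2,3\}$, the $n$ star cuts match this bound up to polylogarithmic factors. For even $s$, a formulation of size $2^{\tilde O(\sqrt n)}$ matches it in the same sense.

(b) For every $s\ge2$, we prove $\rho_s(n,R)=\Omega(n^{1-1/s}/\log R)$. Hence no formulation of polynomial size improves on the worst-case guarantee of stars by more than a logarithmic factor.

(c) For fixed $\alpha$ and random graphs of a suitable density, we show that $z_{s,\alpha}=\Omega(n)$, while any $R$ hereditary cuts certify only $\tilde O(n^{\lfloor s/2\rfloor/s}+\log R)$.

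Section 2 gives the upper bounds. Sections 3, 4 and 5 establish (a), (b) and (c), and Section 6 concludes. All proofs are in Appendix A.

## 2. Two Preliminary Formulations

The following guarantees adapt the ball argument of Asahiro et al. (2010).

**Proposition 1.** *(i) The $n$ star cuts have ratio at most $n^{1-1/s}$.*

*(ii) The standard cuts of the $s$-clubs with at most $\lceil\sqrt n\rceil$ vertices number at most $n^{\lceil\sqrt n\rceil}$. Their ratio is at most $\sqrt n$ for even $s$ and at most $n^{2/3}$ for odd $s$.*

**Remark 1.** We allow every pair $(S,H)$ in (2). Proposition 1 of Daemi et al. (2022) states that it suffices to use *critical* clubs, those to which no single vertex can be added. That statement needs correcting. In a star with center 1 and four leaves, the only retained cut is $\theta\ge5-x_2-\dots-x_5-5x_1$. It permits $\theta=0$ when only the center is deleted, although $f=1$. Their algorithm is unaffected, because it also separates noncritical clubs.

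**Remark 2.** For cliques, or any hereditary property, the standard cuts of the feasible sets of size at most $\lceil n/\rho\rceil$ give $g=\min\{f,\lceil n/\rho\rceil\}\ge f/\rho$. If $\rho\to\infty$, there are only $2^{o(n)}$ such sets.

## 3. Exploiting the Lack of Heredity in *s*-Clubs

We seek a graph in which a huge number of sets are clubs, but exchanging vertices between two of them can destroy all large clubs in both.

### 3.1. A Graph with Many Fragile Clubs

Let $n$ be large, and put

$$\lambda=\log n,\qquad d=n^{1/s}\lambda^2,\qquad p=d/n,\qquad K=\lambda^{4s+4},\qquad \Lambda=K\lambda .$$

Let $t=2k-1$ be the largest odd integer with $2t2^t\le\lambda$, so that $t=\Theta(\log\log n)$. Choose $m=\lfloor n/t\rfloor$ disjoint *blocks* of $t$ vertices each.

**Definition 1.** A *test* is a $k$-subset of a block. A set is *balanced* if it consists of exactly $k$ vertices from each block. It is *deficient* if at least $\lfloor m/t\rfloor$ blocks contain fewer than $k$ of its vertices.

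A balanced set meets every test, because $2k>t$. Subsets of deficient sets are deficient. Conditions on small blocks of this kind are a standard source of CNF formulas that need large DNFs (Miltersen et al. 2005). Our task is to make all large clubs of a graph depend on them.

Make the following choices independently for every pair $e$ of vertices.

1. Make $e$ a *blue* edge with probability $p$.
2. Make $e$ a *red* edge with probability $K/n$. A pair may receive both colors.
3. Choose a test $J_e$ uniformly at random.

For each red pair $e=\{a,b\}$, the *test edges of $e$* join $a$ and $b$ to every vertex of $J_e$, with loops omitted. A blue edge is *bad* if it lies on a blue path of length at most $s$ whose ends form a red pair.

The graph $G$ consists of the test edges and the blue edges that are not bad. Red edges serve only to define it. Let $G^+\supseteq G$ consist of the test edges and all blue edges.

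The following three lemmas hold with high probability, that is, with probability $1-o(1)$.

**Lemma 2.** *At least half of the balanced sets are $s$-clubs of $G$.*

**Lemma 3.** *The graph $G^+$ has maximum degree at most $3d$. Every $s$-club of $G^+$ has at most $M$ or at least $n/\lambda^{2s+1}$ vertices, where*
$$M=O\big(\Lambda^{\lceil s/2\rceil}d^{\lfloor s/2\rfloor}\big)=\tilde O\big(n^{\lfloor s/2\rfloor/s}\big).$$

**Lemma 4.** *No deficient set with at least $n/\lambda^{2s+1}$ vertices is an $s$-club of $G$.*

Lemma 3 is where heredity fails most strongly: there are no clubs of intermediate size. Every club of $G$ is a club of $G^+$, so Lemmas 3 and 4 imply

$$f(Y)\le M\quad\text{for every deficient set }Y. \tag{3}$$

### 3.2. The Lower Bound

**Theorem 1.** *Fix $s\ge2$. For all large $n$, there are an $n$-vertex graph, a number $M=\tilde O(n^{\lfloor s/2\rfloor/s})$, and a family $\mathcal F$ of $2^{n-o(n)}$ $s$-clubs, each of size at least $n/2$, with the following property. Every valid cut satisfies $\ell(U)>M$ for at most one $U\in\mathcal F$.*

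*Consequently, every formulation for this graph with fewer than $|\mathcal F|$ cuts has ratio $\tilde\Omega(n^{\lceil s/2\rceil/s})$.*

Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** *Fix $\epsilon>0$.*

*(i) If $s\in\{2,3\}$ and $n\le R\le2^{(1-\epsilon)n}$, then $\rho_s(n,R)=\tilde\Theta(n^{1-1/s})$.*

*(ii) If $s$ is even and $n^{\lceil\sqrt n\rceil}\le R\le2^{(1-\epsilon)n}$, then $\rho_s(n,R)=\tilde\Theta(\sqrt n)$.*

In particular, for every $s\ge2$, an exact formulation can require $2^{n-o(n)}$ cuts. This covers hereditary cuts, their liftings, and all facets of the convex hull.

**Remark 3.** To compare $U,U'\in\mathcal F$, the proof uses validity only at sets between $U\cap U'$ and $U\cup U'$. Theorem 1 therefore also holds for cuts that are valid and applied only where certain variables are fixed, as at the nodes of a branch-and-cut tree.

## 4. Formulations of Polynomial Size

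For $s\ge4$, the bound of Theorem 1 is smaller than the guarantee of the star cuts. The next theorem shows that polynomially many cuts still cannot improve much on stars. Its graph is an explicit modification of a de Bruijn graph.

**Theorem 2.** *For every fixed $s\ge2$, all $n\ge18$ and all $R\ge2$,*
$$\rho_s(n,R)=\Omega\!\left(\frac{n^{1-1/s}}{\log R}\right).$$

Thus $\rho_s(n,R)$ lies between $\Omega(n^{1-1/s}/\log n)$ and $n^{1-1/s}$ whenever $n\le R\le n^{O(1)}$.

**Remark 4.** Asahiro et al. (2018) state an $O(\sqrt n)$-approximation for the maximum $s$-club problem for odd $s$ as well. We do not use it. By Theorem 2, no polynomial family of cuts, such as stars and edge stars, attains that ratio for $s\ge3$.

## 5. Delayed Constraint Generation with a Uniform Penalty

We now return to problem (1) with one fixed $\alpha$, and allow only the cuts (2).

**Theorem 3.** *Fix $s\ge2$ and $\alpha>0$. With high probability, the random graph $G(n,p)$ with $p=n^{1/s-1}\log^2n$ has both of the following properties.*

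*(i) $z_{s,\alpha}=\Omega(n)$.*

*(ii) For every collection of $R\ge2$ hereditary cuts, the integer master problem has optimal value $\tilde O(n^{\lfloor s/2\rfloor/s}+\log R)$.*

The lower bound proved by delayed constraint generation is at most the value of its final integer master problem. On these graphs, any such algorithm using the cuts (2) must therefore generate $2^{\tilde\Omega(n)}$ of them to certify optimality, or even a constant-factor gap. This is true for every branching rule and every choice of $S$ and $H$ during separation.

## 6. Conclusions

For 2-clubs and 3-clubs, the worst-case accuracy of a formulation in the variables $(\theta,x)$ is essentially the same with $n$ cuts as with $2^{(1-\epsilon)n}$ cuts. For every $s\ge2$, stars are nearly worst-case optimal among formulations of polynomial size. The computational success of hereditary cuts must therefore come from the structure of the networks on which they are used.

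Two ranges remain open. For odd $s\ge5$, we place the exponent of the threshold in Theorem 1 only between $(s+1)/(2s)$ and $2/3$. For $s\ge4$, we do not determine the ratio at sizes $2^{n^\beta}$ with $0<\beta<1/2$ in general. Our bounds do not address formulations with additional variables.

## Appendix A: Proofs of Technical Results

### A.1. Proof of Lemma 1

Suppose $g\ge f/\rho$. Adding a nonnegative penalty to both $g$ and $f$ preserves this inequality, and so does minimizing.

Conversely, fix $U$. Give penalty $n$ to the vertices of $U$ and penalty 0 to the others. Since $f$ is monotone and at most $n$, the true optimum is $f(U)$. The master optimum is at most $g(U)$, so $g(U)\ge f(U)/\rho$. □

### A.2. Proof of Proposition 1

Fix $U\neq\emptyset$, and abbreviate $f=f(U)$ and $g=g(U)$.

(i) The star cuts make $g$ equal to one plus the maximum degree of $G[U]$. A ball of radius $s$ in $G[U]$ has at most $g^s$ vertices. Hence $f\le g^s$ and $f/g\le f^{1-1/s}\le n^{1-1/s}$.

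(ii) Let $b$ be the largest size of a ball of radius $\lfloor s/2\rfloor$ in $G[U]$. Every initial segment of a breadth-first ordering of such a ball is an $s$-club, so $g\ge\min\{b,\sqrt n\}$.

If $g\ge\sqrt n$, then $f/g\le\sqrt n$. Otherwise $g\ge b$. A ball of radius $s$ has at most $b^2$ vertices for even $s$, and at most $b^3$ for odd $s$. Thus $f/g\le f^{1/2}$ or $f/g\le f^{2/3}$, respectively. □

### A.3. Elementary Properties of the Random Construction

We use the Chernoff bounds for a sum $Z$ of independent indicators with mean at most $\mu$:

$$\Pr(Z\ge2\mu)\le e^{-\mu/3},\qquad \Pr(Z\ge z)\le2^{-z}\ \text{ for }z\ge6\mu.$$

If the mean is at least $\mu$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$.

**Degrees.** With probability $1-o(n^{-2})$, every vertex has blue degree at most $2d$ and red degree at most $2K$, and belongs to $J_e$ for at most $Kt$ red pairs $e$. For the last count, the mean is at most $\binom n2\frac Kn\frac{k}{mt}\le Kt/2$.

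In that event, each vertex lies on at most $2Kk+2Kt\le\Lambda$ test edges, and $G^+$ has maximum degree at most $3d$. We call these the *degree bounds*.

**Edge counts.** Let $e_b(X,Y)$ and $e^+(X,Y)$ count the ordered pairs in $X\times Y$ that are adjacent in the blue graph and in $G^+$, respectively.

For nonempty $X$ and $Y$, the number of blue edges between them has mean at most $p|X||Y|$. It exceeds $6p|X||Y|+3\lambda(|X|+|Y|)$ with probability at most $n^{-3(|X|+|Y|)}$. These probabilities sum to $o(1)$, and each edge gives at most two ordered pairs. So with high probability, for all $X$ and $Y$,

$$e_b(X,Y)\le12p|X||Y|+6\lambda(|X|+|Y|). \tag{4}$$

Test edges contribute at most $\Lambda|X|$ further pairs, so

$$e^+(X,Y)\le12p|X||Y|+2\Lambda(|X|+|Y|). \tag{5}$$

### A.4. Proof of Lemma 2

*Step 1: Every pair has many blue paths.* Divide the blocks into $h=\lceil\lambda^2\rceil$ groups, as equally as possible. Fix $u\ne v$ and a group. The group has $n'\sim n/h$ vertices other than $u$ and $v$. Let $Z$ count the blue $u$–$v$ paths of length $s$ with interior in the group. Then

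$$\mu=\mathbb EZ\sim (n')^{s-1}p^s\sim\lambda^2 .$$

Two distinct such paths that share $j\ge1$ edges share at least $j$ interior vertices. Therefore

$$\operatorname{Var}Z\le\mu+O\Big(\mu^2\sum_{j=1}^{s-1}(n'p)^{-j}\Big)=o(\mu^2),$$

and $\Pr(Z>0)\ge3/4$ for large $n$. Different groups involve disjoint sets of potential edges. By the Chernoff bound and a union bound, with high probability every pair has such a path in at least $3h/8$ groups.

*Step 2: Few of these paths contain a bad edge.* This step is a version of the deletion method of Erdős (1959). We claim that, with high probability, no non-red pair $\{u,v\}$ has more than $6s^2$ internally disjoint blue paths of length $s$ that each contain a bad edge.

Suppose such paths exist. We build colored multigraphs $F_0\subset\dots\subset F_{3s}$, where $F_0$ consists of the isolated vertices $u$ and $v$.

Given $F_i$, choose one of the paths, $P$, whose interior avoids $F_i$. A bad edge of $P$ lies on a cycle $C$ with one red edge and at most $s$ blue edges. The cycle may have length two. Set $F_{i+1}=F_i\cup P\cup C$. Each step adds at most $2s-2$ vertices, so a suitable $P$ is available at all $3s$ steps.

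The cycle $C$ is not contained in $F_i\cup P$. Indeed, the interior vertices of $P$ have degree two in that multigraph. Containment would force $C$ to include all of $P$, and its red edge would then be $\{u,v\}$.

Give a colored multigraph with $\nu$ vertices, $\beta$ blue edges and $\gamma$ red edges the weight $n^\nu p^\beta(K/n)^\gamma$. This bounds its expected number of copies.

Adding $P$ multiplies the weight by $d^s/n=\lambda^{2s}$. The new edges of $C$ form one or more paths with old ends and new interiors. Each has at most $s-1$ blue edges and at most one red edge, so adding it multiplies the weight by at most $Kd^{s-1}/n=\tilde O(n^{-1/s})$.

Hence $F_{3s}$ has weight $\tilde O(n^2\cdot n^{-3})=o(1)$. It has only boundedly many possible isomorphism types, and the claim follows.

*Step 3: A random balanced set is a club.* Fix an outcome satisfying Steps 1 and 2. Every non-red pair is joined in $G$ by at least $h/3$ paths of length $s$, with interiors in different groups.

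Choose a balanced set $U$ uniformly at random. For large $n$, a given interior lies in $U$ with probability at least $3^{-s}$, since $(k-i)/(t-i)\ge1/3$ for $i<s$. These events are independent across groups. So the probability that some non-red pair has no interior contained in $U$ is at most

$$n^2(1-3^{-s})^{h/3}=o(1).$$

A red pair $e\subseteq U$ is always within distance two in $G[U]$, because $U$ meets $J_e$. Thus $U$ is an $s$-club with probability $1-o(1)$. □

### A.5. Proof of Lemma 3

Assume the degree bounds and (5). Let $S$ be an $s$-club of $G^+$ with $\sigma$ vertices. All degrees below are taken in $G^+[S]$.

*Case $s=2$.* Let $X$ be the set of vertices of degree greater than $24p\sigma$. Then $12p|X|\sigma\le e^+(X,S)/2$, so (5) gives $e^+(X,S)\le8\Lambda\sigma$. Counting paths of length one or two,

$$\sigma(\sigma-1)\le\sum_{v\in S}\deg(v)^2\le\sigma(24p\sigma)^2+3d\cdot8\Lambda\sigma .$$

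Hence either $\sigma=O(\Lambda d)$ or $\sigma=\Omega(p^{-2})=\Omega(n/\lambda^4)$.

*Case $s\ge3$.* We count walks using an orientation, as in Agnarsson and Halldórsson (2003). By (5), every subgraph of $G^+[S]$ has average degree at most $\kappa=12p\sigma+4\Lambda$. Repeatedly removing a vertex of minimum degree gives an orientation with out-degrees at most $\kappa$.

For any walk of length $j$, either the walk or its reverse follows the orientation in at least $\lceil j/2\rceil$ steps. So there are at most $2^{j+1}\sigma\kappa^{\lceil j/2\rceil}(3d)^{\lfloor j/2\rfloor}$ such walks. All $\sigma^2$ ordered pairs are joined by walks of length at most $s$, and therefore

$$\sigma=O\big(\kappa^{\lceil s/2\rceil}d^{\lfloor s/2\rfloor}\big).$$

If $p\sigma\le\Lambda$, this gives $\sigma\le M$. Otherwise $\kappa\le16d\sigma/n$. Since $\lceil s/2\rceil\ge2$, we obtain $\sigma=O(d^s(\sigma/n)^2)$, that is, $\sigma=\Omega(n/\lambda^{2s})$.

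In both cases, the second alternative gives $\sigma\ge n/\lambda^{2s+1}$ for large $n$. □

### A.6. Proof of Lemma 4

Call a pair $e$ *bypassed* if its ends are joined by a path of length at most $s$ that consists of blue edges and test edges of red pairs other than $e$, and uses at least one such test edge.

Under the degree bounds, there are $O(n\Lambda d^{s-1})$ bypassed pairs. Those bounds fail with probability $o(n^{-2})$, so the same estimate holds in expectation. Whether $e$ is bypassed is independent of whether $e$ is red. The expected number of bypassed red pairs is therefore $O(K\Lambda d^{s-1})=o(n)$. With high probability, there are fewer than $n$.

Now fix a deficient set $S$ with $|S|\ge n/\lambda^{2s+1}$. A block with fewer than $k$ vertices of $S$ contains a test disjoint from $S$. So a uniformly random test misses $S$ with probability at least

$$\frac{\lfloor m/t\rfloor}{m2^t}\ge\frac1{2t2^t}\ge\frac1\lambda .$$

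The number of red pairs $e\subseteq S$ with $J_e\cap S=\emptyset$ is binomial, with mean at least

$$\binom{|S|}2\frac K{n\lambda}\ge\frac{n\lambda}3 .$$

It is less than $n$ with probability at most $e^{-n\lambda/24}$. There are at most $2^n$ sets $S$. Hence, with high probability, each of them contains a red pair $e$ that is not bypassed and satisfies $J_e\cap S=\emptyset$.

Suppose a path of length at most $s$ in $G[S]$ joins the ends of this pair. It uses no test edge of $e$, because each such edge has an end in $J_e$. It uses no other test edge, because $e$ is not bypassed. So it consists of blue edges that are not bad. But every edge of a blue path of length at most $s$ between a red pair is bad. This contradiction shows that $S$ is not an $s$-club. □

### A.7. Proof of Theorem 1

Fix an outcome satisfying Lemmas 2–4. Balanced sets have $km\ge n/2$ vertices for large $n$. At least

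$$\frac12\binom tk^m\ge\frac12\left(\frac{2^t}{t+1}\right)^m$$

of them are $s$-clubs.

At most $2^m(2^t)^{2m/t}=8^m$ balanced sets differ from a given one in fewer than $2\lfloor m/t\rfloor$ blocks. Greedy selection therefore gives a family $\mathcal F$ of balanced $s$-clubs, any two of which differ in at least $2\lfloor m/t\rfloor$ blocks, with

$$|\mathcal F|\ge\frac12\,\frac{2^{tm}}{(8(t+1))^{m}}=2^{\,n-O(n\log t/t)}=2^{n-o(n)} .$$

Take distinct $U,U'\in\mathcal F$. Divide the blocks in which they differ into two classes, each containing at least $\lfloor m/t\rfloor$ blocks. Define $Y$ and $Y'$ as follows.

- On blocks of the first class, $Y$ agrees with $U\cap U'$ and $Y'$ agrees with $U\cup U'$.
- On blocks of the second class, $Y$ agrees with $U\cup U'$ and $Y'$ agrees with $U\cap U'$.
- Elsewhere, both agree with $U$.

Two distinct $k$-sets share fewer than $k$ elements, so $Y$ and $Y'$ are both deficient. Their incidence vectors have the same sum as those of $U$ and $U'$. For any valid cut, (3) now gives

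$$\ell(U)+\ell(U')=\ell(Y)+\ell(Y')\le f(Y)+f(Y')\le2M .$$

Thus $\ell$ exceeds $M$ on at most one member of $\mathcal F$.

A formulation with fewer than $|\mathcal F|$ cuts leaves some $U\in\mathcal F$ with $g(U)\le M$, while $f(U)\ge n/2$. Its ratio is at least $n/(2M)=\tilde\Omega(n^{\lceil s/2\rceil/s})$. □

### A.8. Proof of Theorem 2

Let $q$ be the largest integer with $18q^s\le n$. For each *color* $c\in\{1,2,3\}$ and each word $w\in\{1,\dots,q\}^s$, create a class of six vertices. There are $N=3q^s$ classes.

Join two classes completely if their colors differ and the last $s-1$ letters of one word are the first $s-1$ letters of the other. Add isolated vertices to reach $n$. The graph has $\Delta\le24q$, and the vertices of each color are independent.

Any word can be changed into any other by $s$ shifts. Since $s\ge2$, any two colors, equal or not, are joined by a walk of length $s$ in a triangle. Hence each of the $6^N$ transversals of the classes is an $s$-club of size $N$.

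Suppose a formulation with at most $R$ cuts has finite ratio $\rho$. Then one of its cuts satisfies $\ell(U)\ge N/\rho$ on a family $\mathcal A$ of at least $6^N/R$ transversals. Let $y_v$ be the fraction of members of $\mathcal A$ containing $v$, and let $X=\{v:y_v>1/3\}$.

A distribution on six points with an atom larger than $1/3$ has entropy at most

$$\tfrac13\log3+\tfrac23\log\tfrac{15}2<\log6-\tfrac1{10}.$$

By subadditivity of entropy, at most $10\log R$ classes meet $X$. Each contains at most two vertices of $X$, so $|X|\le20\log R$.

Form a random set $Y$ as follows. Choose a color uniformly. Include each vertex $v\notin X$ of that color with probability $3y_v$, and include each $v\in X$ with probability $y_v$. Then $\Pr(v\in Y)=y_v$ for every vertex. Because $\ell$ is affine, $\mathbb E\,\ell(Y)$ equals the average of $\ell$ over $\mathcal A$.

The set $Y\setminus X$ is independent. So every club in $Y$ with at least two vertices lies within $X$ and its neighbors. Therefore

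$$\frac N\rho\le\mathbb E\,\ell(Y)\le\mathbb E f(Y)\le\max\{1,\ |X|(\Delta+1)\}\le500\,q\log R .$$

Since $q=\Theta(n^{1/s})$, the theorem follows. □

### A.9. Proof of Theorem 3

The graph in the theorem is the blue graph of Section 3.1. Its clubs are clubs of $G^+$, so Lemma 3 applies to it.

*Part (i).* We show that deleting any set $T$ of at most $n/10$ vertices leaves an $s$-club of size at least $n/2$. This gives $z_{s,\alpha}\ge\min\{\alpha n/10,\ n/2\}$.

Suppose some $T$ fails. Starting from $V\setminus T$, repeatedly delete both vertices of a pair at distance greater than $s$ in the remaining graph. This can be done $j=\lfloor n/10\rfloor$ times, since at least $0.7n$ vertices remain throughout. We obtain disjoint pairs $(u_i,v_i)$ and a set $W$ disjoint from them, with $|W|\ge0.7n$, such that no $u_i$–$v_i$ walk of length $s$ has its interior in $W$. There are $e^{O(n\lambda)}$ choices of the pairs and of $W$.

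Let $\mathcal E_W$ be the event that the graph induced by $W$ has average degree at least $d/4$ and satisfies (4). With high probability, $\mathcal E_W$ holds for all $W$ with $|W|\ge0.7n$. Indeed, each average degree condition fails with probability $e^{-\Omega(nd)}$.

Fix a choice of $W$ and the pairs, and condition on edges inside $W$ that satisfy $\mathcal E_W$. Some $W'\subseteq W$ induces minimum degree at least $d/8$. Applying (4) with $X=Y=W'$ gives $|W'|\ge n/100$ for large $n$. Applying it to a set $X\subseteq W'$ and its set $Y$ of neighbors in $W'$ gives

$$|Y|\ge\min\left\{\frac n{200},\ \frac{d|X|}{100\lambda}\right\}. \tag{6}$$

Except with probability $e^{-\Omega(d)}$, the vertex $u_i$ has at least $d/200$ neighbors in $W'$. In that case, $s-2$ applications of (6) show that walks of length $s-1$ from $u_i$ through $W'$ reach $\Omega(d^{s-1}/\lambda^{s-2})$ vertices of $W'$. The probability that $v_i$ is adjacent to none of them is at most

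$$\exp\big(-\Omega(pd^{s-1}/\lambda^{s-2})\big)=\exp\big(-\Omega(\lambda^{s+2})\big).$$

Different pairs use disjoint sets of potential edges. So all $j$ pairs lack the required walks with probability $\exp(-\Omega(n\lambda^{s+2}))$. A union bound over the $e^{O(n\lambda)}$ choices proves (i).

*Part (ii).* Consider a hereditary cut with $|S|>M$, and let $D=S\setminus H$. By Lemma 3, $|S|\ge n/\lambda^{2s+1}$.

By $H$-heredity, $D\cup\{u,v\}$ is an $s$-club for all $u,v\in S$. So any two nonadjacent vertices of $S$ are joined by a path of length at most $s$ whose interior lies in $D$. Counting such paths from their first interior vertex shows that there are $O(|D|d^s)$ of them. Only $O(|S|d)=o(|S|^2)$ pairs in $S$ are adjacent. Hence

$$|D|=\Omega(|S|^2/d^s)=\Omega(n/\lambda^{6s+2}).$$

Given $R$ hereditary cuts, a random sample of $O(\lambda^{6s+2}\log R)$ vertices therefore meets, with positive probability, the set $D$ of every cut with $|S|>M$. Delete such a sample. Those cuts then have nonpositive right-hand sides, and every other cut has right-hand side at most $M$. The master problem thus has a feasible solution of value

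$$M+O(\alpha\lambda^{6s+2}\log R)=\tilde O\big(n^{\lfloor s/2\rfloor/s}+\log R\big).\qquad\square$$
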